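# The Exact Breakdown Point of Spectral Density Estimation for Band-Limited Alpha Stable Signals with Gross Additive Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many gross additive errors the estimation of a stable spectral density can withstand. A complex isotropic harmonizable α-stable process, 0 < α < 2, has a γ-Hölder spectral density (0 < γ ≤ 2) on a band [−Ω, Ω] and is sampled N times with step τ ≤ π/Ω. An unknown constant is added to all samples, and m of them also receive arbitrary errors, which may depend on the signal. For m = ⌊εN⌋, we show that the density at a frequency 0 < |λ| < Ω can be estimated consistently if and only if ε < (1 − 1/q)/2, where q = ⌊2π/(τ(Ω + |λ|))⌋ + 1. This breakdown point is set by aliasing and equals 1/4 at the Nyquist step. It always exceeds the fraction (1 − τΩ/π)/2 associated with oversampling, beyond which every estimator loses a power of N in its rate. At the Nyquist step and for m ≤ N/log⁷N, the minimax error is $\min(N,N^{1+\alpha/2}m^{-\alpha})^{-\gamma/(2\gamma+1)}$ up to logarithmic factors. The estimators are not claimed to be computationally efficient.**

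***Keywords*—Spectral density, stable processes, aliasing, breakdown point, minimax lower bound.**

## I. INTRODUCTION

Harmonizable symmetric α-stable processes are standard models for stationary signals with infinite variance [2], [3]. For $0<\alpha<2$, such a process has the form

$$Z(t)=\int e^{itu}\,d\xi(u),\tag{1}$$

where $\xi$ is a complex isotropic α-stable random measure. Its spectral density $\phi$ is normalized here by $\mathbb E\exp(i\operatorname{Re}\int g\,d\xi)=\exp(-\int|g|^\alpha\phi)$.

The paper [4] estimates $\phi$ from a continuous record by smoothing a fractional periodogram. The paper [5] does so, for real processes, by locating the spectral lines of the path. In [1], Sabre, Horrigue and Simon treat equally spaced samples shifted by an unknown constant, and avoid aliasing by a band limitation. A single large error in one sample can move their estimate arbitrarily far.

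We ask how far the error model of [1] can be enlarged, whatever the estimator. We suppose that $\phi$ vanishes outside $[-\Omega,\Omega]$, that $\tau\Omega\le\pi$, and that the observations are

$$X_n=a+Z(n\tau)+e_n,\qquad 1\le n\le N.\tag{2}$$

Here $a\in\mathbb C$ is unknown and at most $m$ of the $e_n$ are nonzero. Their positions and values are arbitrary and may depend on $Z$. They represent, for instance, clicks in the degraded recordings mentioned in [1].

Robust spectral estimation for processes of finite variance goes back at least to [6]. The paper [7] views oversampled sequences as Reed–Solomon codewords, whose correctable fraction of errors is the number $\varepsilon_1$ below. For a general sum of $k$ sinusoids, corrupting a fraction $1/k$ of the samples can be fatal [8], [10]. The paper [9] corrects order $N/\log^2N$ errors, for finitely many separated frequencies and errors with random positions and phases. The paper [10] allows a constant fraction of adversarial errors, for finitely many frequencies with amplitudes on a lattice. These results do not cover (1), whose paths have infinitely many unseparated frequencies with continuous amplitudes. We know of no earlier breakdown point or minimax rate for the model (2).

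Fix $0<\gamma\le2$, $M>0$ and $0<|\lambda|<\Omega$. Let $\Phi$ be the class of densities $0\le\phi\le M$ that vanish outside the band and satisfy on it

- $|\phi(u)-\phi(v)|\le M|u-v|^\gamma$, if $\gamma\le1$;
- $|\phi'(u)-\phi'(v)|\le M|u-v|^{\gamma-1}$, if $\gamma>1$.

The minimax error is

$$\mathcal R(N,m)=\inf\Big\{\delta:\ \text{some }\hat\phi(X)\text{ has }\sup_{\phi\in\Phi,\,a,\,e}\mathbb P\big(|\hat\phi-\phi(\lambda)|>\delta\big)\le\tfrac14\Big\}.$$

The estimator may use $\alpha,\gamma,M,\Omega,\tau$ and $m$. We put

$$q=\Big\lfloor\frac{2\pi}{\tau(\Omega+|\lambda|)}\Big\rfloor+1,\qquad \varepsilon_1=\frac12\Big(1-\frac{\tau\Omega}{\pi}\Big),\qquad \varepsilon_2=\frac12\Big(1-\frac1q\Big),$$

$$\nu=\frac{\gamma}{2\gamma+1},\qquad K(N,m)=\min\{N,\ N^{1+\alpha/2}m^{-\alpha}\}.$$

Since $q>\pi/(\tau\Omega)$, we have $\varepsilon_1<\varepsilon_2$. For $m=\lfloor\varepsilon N\rfloor$ we obtain three regimes, with logarithmic factors omitted.

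| Fraction of errors | Minimax error | Theorem |
|---|---|---|
| $\varepsilon<\varepsilon_1$ | at most $N^{-\nu}$ | 4 |
| $\varepsilon_1<\varepsilon<\varepsilon_2$ | tends to 0, but is at least $N^{-(1-\alpha/2)\nu}$ | 1, 2 |
| $\varepsilon\ge\varepsilon_2$ | does not tend to 0 | 1 |

We call $\varepsilon_2$ the breakdown point. The middle regime does not exist for Gaussian processes. When $\tau\Omega=\pi$ and $m\le N/\log^7N$, Theorems 2 and 3 show that $\mathcal R(N,m)$ equals $K(N,m)^{-\nu}$ up to logarithmic factors.

The plan is the following. Section II gives a series representation and two reductions. Section III determines the breakdown point. Section IV proves the lower bounds on the rate. Section V builds a smoothed periodogram from a Jackson kernel and proves the upper bounds. Section VI evaluates the formulas on an example.

## II. PRELIMINARIES

A change of time scale alters only constants, so we take $\tau=1$ in all proofs. We write $\ell=\log N$ and $\beta=2/\alpha-1>0$. The positive constants $c,C$ do not depend on $N$, $m$ or $\phi$, and $N$ is assumed large.

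Let $\Gamma_k$ be the arrival times of a unit Poisson process, let $V_k$ be uniform on the band, and let $G_k$ be standard complex Gaussian. The $V_k$, the $G_k$ and the Poisson process are independent. The LePage representation [3] gives, in law,

$$Z(t)=\sum_kB_ke^{itV_k},\qquad B_k=c_\alpha S_k^{-1/\alpha}G_k,\qquad S_k=\frac{\Gamma_k}{2\Omega\,\phi(V_k)}.\tag{3}$$

The points $(S_k,V_k)$ with $S_k<\infty$ form a Poisson process of intensity $ds\,\phi(v)\,dv$. Given these points, $Z$ is Gaussian. We write $\mathbf Z=(Z(1),\dots,Z(N))$.

The next lemma is a standard device of robust statistics [11], [12].

**Lemma 1.**

(i) Let $\mathcal G\subset\mathbb C^N\times[0,\infty)$ be a Borel set. Suppose that $|\theta-\theta'|\le\delta$ whenever $(z,\theta),(z',\theta')\in\mathcal G$ and $z-z'$ is constant outside at most $2m$ indices. Then some estimator satisfies $|\hat\phi-\theta|\le\delta$ whenever $(\mathbf Z,\theta)\in\mathcal G$, for all $a$ and $e$.

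(ii) Suppose that samples with densities $\phi_0,\phi_1\in\Phi$ can be coupled so that, with probability greater than $1/2$, they differ in at most $2m$ places. Then $\mathcal R(N,m)\ge|\phi_0(\lambda)-\phi_1(\lambda)|/2$.

**Proof.** (i) Let $\hat\phi$ be the infimum of $\theta'$ over the pairs $(z',\theta')\in\mathcal G$ such that $X-z'$ is constant outside at most $m$ indices, and 0 if there are none. This function is universally measurable. The pair $(\mathbf Z,\theta)$ is among these pairs, and each of them has $|\theta'-\theta|\le\delta$.

(ii) On the stated event, changing at most $m$ entries of each sample produces the same vector $X$. For $\delta<|\phi_0(\lambda)-\phi_1(\lambda)|/2$, the two error probabilities therefore add up to more than $1/2$. ∎

## III. THE BREAKDOWN POINT

We show that two typical paths can agree on a positive fraction of the instants only through aliasing. The main tool is a uniqueness lemma, whose proof adapts Zygmund's method for lacunary series [13]; see also [14]. A family of characters is called *independent* if no nontrivial finite product of integer powers of its members equals 1.

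**Lemma 2.** Let $(\chi_k)$ and $(\chi'_k)$ be two families of characters of a compact connected abelian group. Suppose that each family is independent; relations between the two are allowed. If $F\in L^2$ has its spectrum in $\{1\}\cup\{\chi_k\}\cup\{\chi'_k\}$ and vanishes on a set $E$ of Haar measure $p>0$, then $F=0$.

**Proof.** Independent characters are independent uniform variables on the circle, so a series in one family satisfies $\|f\|_4^4\le2\|f\|_2^4$. A series in both families therefore satisfies $\|f\|_4\le2\|f\|_2$.

Put $\kappa=p-\sin(\pi p)/\pi>0$. A nontrivial character $\chi$ is uniform on the circle, by connectedness. Hence $|\int u\chi|\le\sin(\pi p)/\pi$ whenever $0\le u\le1$ and $\int u=p$. For such $u$,

$$\int u|f|^2\ge\kappa\|f\|_2^2\tag{4}$$

holds for every combination $f$ of at most two characters.

Fix $0<\delta<\kappa/12$. Choose a finitely generated group $\Lambda_1$ of characters such that the Fourier sum $u$ of $1_E$ over $\Lambda_1$ satisfies $\|1_E-u\|_2\le\delta$. The function $u$ is the average of $1_E$ over translations by the annihilator $\Lambda_1^\perp$. Thus $0\le u\le1$ and $\int u=p$.

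The intersection of $\Lambda_1$ with the group generated by the $\chi_k$ is finitely generated, so it involves only finitely many $\chi_k$. Hence there is $k_0$ such that the $\chi_k$ with $k>k_0$ lie in distinct cosets of $\Lambda_1$, and likewise the $\chi'_k$. Let $\Lambda_2$ be generated by $\Lambda_1$ and the first $k_0$ members of both families.

Take $y\in\Lambda_2^\perp$ and put $f(x)=F(xy)-F(x)$. Each coset of $\Lambda_1$ contains at most two frequencies of $f$. Components of $f$ in different cosets are orthogonal for the weight $u$. So (4) holds for $f$.

On the other hand, $f$ vanishes on $E'=E\cap Ey^{-1}$. Since $u$ is invariant under $y$, we have $\|1_{E'}-u\|_2\le3\delta$. Therefore

$$\kappa\|f\|_2^2\le\int(u-1_{E'})|f|^2\le3\delta\|f\|_4^2\le12\delta\|f\|_2^2,$$

and $f=0$.

This holds for every $y\in\Lambda_2^\perp$, so the spectrum of $F$ lies in $\Lambda_2$. That group is free of finite rank and contains only finitely many members of each family. Thus $F$ is a trigonometric polynomial on a finite-dimensional torus. As it vanishes on a set of positive measure, it is zero. ∎

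We now describe typical paths. Fix numbers $\eta_l>0$ with sum 1, indexed by the nonzero finitely supported integer sequences $l$. Let $z\in\mathbb C^N$ and $\omega=(b_k,v_k)_{k\ge1}$, with $b_k\in\mathbb C$ and $|v_k|\le\Omega$. We call $(z,\omega)$ *$j$-regular* if:

(a) $\operatorname{dist}(\sum_kl_kv_k,\,2\pi\mathbb Z)\ge\eta_l/j$ for every $l$;

(b) for $k_0=0,1,2,4,8,\dots$, both
$$\sum_{k>k_0}|b_k|^2\qquad\text{and}\qquad\frac1N\sum_{n=1}^N\Big|z_n-\sum_{k\le k_0}b_ke^{inv_k}\Big|^2$$
are at most $j(1+k_0)^{-\beta/2}$.

For the pair $(\mathbf Z,(B_k,V_k)_k)$, condition (a) fails with probability at most $C/j$. On the event $\{\Gamma_k\ge\delta k\text{ for all }k\}$, whose probability tends to 1 as $\delta\to0$, both quantities in (b) have conditional mean at most $C\delta^{-2/\alpha}(1+k_0)^{-\beta}$. Markov's inequality and summation over $k_0$ now show that the pair is $j$-regular with probability tending to 1 as $j\to\infty$, uniformly in $N$ and $\phi$.

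Let $W_j\le Cj$ be a continuous probability density supported in $(-|\lambda|,|\lambda|)$, within distance $1/j$ of $\lambda$. Put $\psi_0(x)=\min\{1,(x-1)_+\}$ and

$$\Psi_j(\omega)=\frac1{\kappa_0j^2}\sum_k\psi_0(j^{2/\alpha}|b_k|)\,W_j(v_k),\qquad \kappa_0=\int_0^\infty\mathbb E\,\psi_0(c_\alpha s^{-1/\alpha}|G_1|)\,ds.$$

By Campbell's formulas, $\Psi_j((B_k,V_k)_k)$ has mean $\int W_j\phi$ and variance at most $C/j$. It therefore tends to $\phi(\lambda)$ in probability, uniformly on $\Phi$.

**Lemma 3.** Fix $j$ and $p>1/q$. For all large $N$ the following holds. If $(z,\omega)$ and $(z',\omega')$ are $j$-regular and $z-z'$ is constant on at least $pN$ indices, then $|\Psi_j(\omega)-\Psi_j(\omega')|\le1/j$.

**Proof.** Suppose that there are counterexamples $\omega_N,\omega'_N$, with constants $a_N$, along a sequence $N\to\infty$.

*i) Passage to the limit.* By (b) we have $p|a_N|^2\le4j$. Along a subsequence, $a_N\to a_\infty$, and $\omega_N\to\omega=(b_k,v_k)_k$ and $\omega'_N\to\omega'=(b'_k,v'_k)_k$ coordinatewise. The limits satisfy (a) and have square summable amplitudes. By (b), only a fixed finite set of indices contributes to $\Psi_j$. Hence $|\Psi_j(\omega)-\Psi_j(\omega')|\ge1/j$.

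Consider the group $\mathbb T^\infty\times\mathbb T^\infty$ with coordinates $\zeta_k,\zeta'_k$. Let $g=((e^{iv_k})_k,(e^{iv'_k})_k)$, and define $g_N$ in the same way from $\omega_N,\omega'_N$. Passing to a further subsequence, the empirical measure $\mu_N$ of $g_N,g_N^2,\dots,g_N^N$ converges weakly to a measure $\mu$.

For every character $\chi$ we have $|(1-\chi(g_N))\int\chi\,d\mu_N|\le2/N$. So $\mu$ is invariant under $g$, and hence under the closed subgroup $\mathbb G$ generated by $g$. By (a), both marginals of $\mu$ are Haar measures. The series

$$F=\sum_kb_k\zeta_k-\sum_kb'_k\zeta'_k-a_\infty$$

therefore converges $\mu$-almost everywhere. We set $F=1$ where it diverges.

Let $F_{k_0}$ be its truncation to $k\le k_0$. By (b), Chebyshev's inequality and weak convergence, for each $\delta>0$,

$$\mu(|F_{k_0}|\le2\delta)\ge p-4j\delta^{-2}(1+k_0)^{-\beta/2}.$$

Letting $k_0\to\infty$ and then $\delta\to0$ gives $\mu(F=0)\ge p$. By invariance and Fubini's theorem, there is a point $x$ such that $\{y\in\mathbb G:F(xy)=0\}$ has Haar measure greater than $1/q$ in $\mathbb G$.

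*ii) Matching the spectral lines.* Let $\mathbb G_0$ be the identity component of $\mathbb G$. A character of $\mathbb G$ is trivial on $\mathbb G_0$ exactly when it has finite order. By (a), each of the families $(\zeta_k)$ and $(\zeta'_k)$ is therefore independent on $\mathbb G_0$.

By Lemma 2, for each $y\in\mathbb G$ the function $F(xy\,\cdot)$ on $\mathbb G_0$ is either nonzero almost everywhere or zero almost everywhere. By Fubini's theorem, the second case occurs on a set $Y\subset\mathbb G$ of measure greater than $1/q$.

For $y\in Y$ all Fourier coefficients of $F(xy\,\cdot)$ vanish. So the relation "$\zeta_k=\zeta'_{k'}$ on $\mathbb G_0$" defines a bijection $k\mapsto k'$ between the indices of the nonzero amplitudes of $\omega$ and of $\omega'$. This bijection does not depend on $y$, and

$$b_k\zeta_k(xy)=b'_{k'}\zeta'_{k'}(xy),\qquad y\in Y.$$

Thus $|b_k|=|b'_{k'}|$. Moreover the character $\zeta_k\overline{\zeta'_{k'}}$ of $\mathbb G$ has a finite order $d$ and is constant on $Y$. Its level sets have measure $1/d$, so $d\le q-1$. Evaluating it at $g$ gives $v_k-v'_{k'}\in(2\pi/d)\mathbb Z$.

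If one of $v_k,v'_{k'}$ lies in $(-|\lambda|,|\lambda|)$, then

$$|v_k-v'_{k'}|<\Omega+|\lambda|\le\frac{2\pi}{q-1}\le\frac{2\pi}d,$$

so $v_k=v'_{k'}$. Hence $\Psi_j(\omega)=\Psi_j(\omega')$, a contradiction. ∎

**Theorem 1.** Let $\tau\Omega\le\pi$ and $0\le\varepsilon\le1$. Then $\mathcal R(N,\lfloor\varepsilon N\rfloor)\to0$ if and only if $\varepsilon<\varepsilon_2$.

**Proof.** If $\varepsilon<\varepsilon_2$, then $p=1-2\varepsilon>1/q$. Let $\mathcal G$ be the compact set of pairs $(z,\Psi_j(\omega))$ with $(z,\omega)$ $j$-regular. By Lemma 3, for large $N$, Lemma 1(i) applies with $\delta=1/j$. Letting $j$ grow slowly enough with $N$, we obtain an estimator that tends to $\phi(\lambda)$ in probability, uniformly in $\phi$, $a$ and $e$.

Let now $\varepsilon\ge\varepsilon_2$ and, by symmetry, $\lambda>0$. Since $2\pi/q<\Omega+\lambda$, the point $\lambda-2\pi/q$ lies inside the band. Let $Z_0$ have as its density a small, narrow, smooth bump $\phi_0$ at $\lambda$. The process $Z_1(t)=e^{-2\pi it/q}Z_0(t)$ has density $\phi_1=\phi_0(\cdot+2\pi/q)\in\Phi$, and $\phi_1(\lambda)=0$.

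The two processes coincide on $q\mathbb Z$. When $2q$ divides $N$, their samples differ in at most $N-N/q\le2\lfloor\varepsilon N\rfloor$ places. Lemma 1(ii) gives $\mathcal R\ge\phi_0(\lambda)/2$ for these $N$. ∎

## IV. LOWER BOUNDS ON THE RATE

The small spectral lines of $Z$ act as a weak white noise. We use this noise to hide a small change of all the samples inside a change of a few of them.

Divide $[-\pi,\pi]$ into $Q$ equal cells, and let $\mathcal B$ be a union of $P\ge1$ of them. Let $J$ be the set of $n\le N$ congruent to one of $1,\dots,P$ modulo $Q$.

**Lemma 4.** Let $U$ be a process (3) whose density is at least $b>0$ on $\mathcal B$. With probability tending to 1, the covariance matrix of $(U(n))_{n\in J}$ given the points $(S_k,V_k)$ is at least $\sigma^2$ times the identity, where $\sigma^2=cN(N\ell)^{-2/\alpha}$.

**Proof.** Let $A(u)=\sum_{n\in J}x_ne^{inu}$ with $\|x\|_2=1$, and split it as $A=\sum_{r=1}^PA_r$ according to the residue of $n$. Then

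$$A(u+2\pi l/Q)=\sum_{r=1}^Pe^{2\pi irl/Q}A_r(u).$$

When $l$ runs over the labels of the $P$ chosen cells, the matrix of this system is an invertible Vandermonde matrix. The integral of $\sum_r|A_r|^2$ over one cell is $2\pi/Q$. Hence

$$\int_{\mathcal B}|A|^2\ge c.\tag{5}$$

Divide $\mathcal B$ into intervals of length $\Delta=2\pi/(QLN)$, and choose any point $v_i$ in each. Then

$$\int_{\mathcal B}|A|^2\le2\Delta\sum_i|A(v_i)|^2+2\Delta^2\int_{-\pi}^{\pi}|A'|^2.$$

The last integral is at most $2\pi N^2$. For a large fixed integer $L$ we get $\sum_i|A(v_i)|^2\ge cN$.

With probability $1-O(1/N)$, every interval contains some $V_k$ with $S_k\le CN\ell$. On this event, $c_\alpha^2\sum_kS_k^{-2/\alpha}|A(V_k)|^2\ge\sigma^2$ for all unit vectors $x$. ∎

**Theorem 2.**

(i) If $\tau\Omega=\pi$ and $0\le m\le N$, then $\mathcal R(N,m)\ge c\,(K(N,m)\log N)^{-\nu}$.

(ii) If $\tau\Omega\le\pi$ and $\varepsilon>\varepsilon_1$ is fixed, then $\mathcal R(N,\lfloor\varepsilon N\rfloor)\ge c\,(N^{1-\alpha/2}\log N)^{-\nu}$.

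**Proof.** In case (i), take $P=Q=1$ and $m_*=\max(m,\sqrt N)$. In case (ii), take $m_*=N$ and choose closed cells inside $(-\Omega,\Omega)\setminus\{0\}$ with $P/Q>1-2\varepsilon$. This is possible for large $Q$, because $1-2\varepsilon<\Omega/\pi$.

*i) The two densities.* Fix $\varphi_0$ with $4\varphi_0\in\Phi$, equal to a constant $b>0$ on $\mathcal B$ and near $\lambda$. With $\sigma$ from Lemma 4 and a small constant $\delta>0$, put

$$K_1=\Big(\frac N{m_*\sigma}\Big)^\alpha=CN^{1+\alpha/2}m_*^{-\alpha}\ell,\qquad h=K_1^{-1/(2\gamma+1)},\qquad\eta=\delta h^\gamma.$$

Then $K_1\eta^2h=\delta^2$.

Let $g(v)=g_0((v-\lambda)/h)$, where $g_0$ is smooth, supported in $[-1,1]$, and $0\le g_0\le g_0(0)=1$. Put $\varphi_1=\varphi_0(1+\eta g)$ and $\phi_i=\varphi_0+\varphi_i$ for $i=0,1$. For small $\delta$, both $\phi_i$ belong to $\Phi$, and

$$\phi_1(\lambda)-\phi_0(\lambda)=b\delta K_1^{-\nu}.\tag{6}$$

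*ii) Rescaling the small lines.* Let $Y_0$ be the process (3) with density $\varphi_0$. Define $\tilde Y$ with the same $V_k$ and $G_k$, replacing $S_k$ by

$$\tilde S_k=S_k\quad\text{if }S_k\le K_1,\qquad \tilde S_k=K_1+\frac{S_k-K_1}{1+\eta g(V_k)}\quad\text{otherwise.}$$

The new points form a Poisson process with intensity $\varphi_0(v)$ on $\{s\le K_1\}$ and $\varphi_1(v)$ on $\{s>K_1\}$. Its Kullback–Leibler divergence from the process with intensity $\varphi_1(v)$ everywhere is at most

$$K_1\int\frac{(\varphi_1-\varphi_0)^2}{\varphi_1}\le C\delta^2.$$

By Pinsker's inequality, there is a process $Y_1$ with density $\varphi_1$ that equals $\tilde Y$ with probability at least $1-C\delta$.

Only points with $S_k>K_1$ and $|V_k-\lambda|\le h$ have moved, and $S_k/(1+\eta)\le\tilde S_k\le S_k$. So $D_n=\tilde Y(n)-Y_0(n)$ satisfies

$$\mathbb E|D_n|^2\le C\eta^2h\int_{K_1}^\infty s^{-2/\alpha}ds\le C\delta^2K_1^{-2/\alpha}=C\Big(\frac{\delta\sigma m_*}N\Big)^2.\tag{7}$$

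*iii) Hiding the difference.* Let $U$ have density $\varphi_0$ and be independent of $(Y_0,\tilde Y,Y_1)$. On the event of Lemma 4 we may write $U=U'+\sigma\mathcal N$ on $J$, where $\mathcal N$ is a standard complex Gaussian vector independent of $U'$.

Two standard complex Gaussian laws whose means differ by $d$ are within $\|d\|_2$ of each other in total variation. Conditionally on $U'$ and $(Y_0,\tilde Y,Y_1)$, couple $\mathcal N$ with a second standard vector $\mathcal N^*$ so as to obtain $\mathcal N_n=\mathcal N^*_n+D_n/\sigma$. By (7), this can be done in either of two ways:

- Maximal coupling of each coordinate makes the expected number of failures at most $C\delta m_*$.
- Maximal coupling of the whole vectors makes the probability of any failure at most $C\delta m_*/\sqrt N$.

Put $U^*=U'+\sigma\mathcal N^*$ on $J$, and $U^*=U$ on $J$ if the event of Lemma 4 fails. Extend $U^*$ to the other indices by the conditional law of $U$ given its values on $J$. Then $U^*$ has the law of the sample of $U$ and is independent of $Y_1$. Thus $U+Y_0$ and $U^*+Y_1$ are samples with densities $\phi_0$ and $\phi_1$.

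In case (i), use the first coupling if $m\ge\sqrt N$ and the second otherwise. The samples then differ in at most $m$ places, with probability at least $1-C\delta-o(1)$.

In case (ii), use the first coupling. With probability at least $1-C\sqrt\delta-o(1)$, the samples differ in at most $(1-P/Q+\sqrt\delta)N+Q$ places. For small $\delta$ this is at most $2\lfloor\varepsilon N\rfloor$.

Lemma 1(ii) and (6) complete the proof. ∎

**Remark 1.** The paper [1] also assumes that $\phi$ is uniformly continuous and that $\phi(0)=0$. Theorems 1 and 2(ii) remain true under these restrictions. In Theorem 2(ii), let $\varphi_0$ vanish near 0 and $\pm\Omega$. In Theorem 1, shift by $4\pi/q$ if $\lambda=2\pi/q$. The proof of Theorem 2(i) uses densities that are positive on the whole band.

**Remark 2.** For a Gaussian process, (5) gives Lemma 4 with a constant $\sigma$. Apply step iii) with $D$ an independent Gaussian process of small constant density on the band. The minimax error is then bounded away from 0 for every $\varepsilon>\varepsilon_1$. Consistency between $\varepsilon_1$ and $\varepsilon_2$ is thus special to $\alpha<2$.

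## V. SMOOTHED PERIODOGRAM

We use a Jackson-type kernel, as in [1], but let its order grow. Put $k=\lceil C_0\ell\rceil$ with $C_0$ large, $L=\lfloor(N-1)/k\rfloor$ and

$$H(u)=\Big(\frac1L\sum_{t=0}^{L-1}e^{itu}\Big)^k=\sum_tw_te^{itu},\qquad I=\int_{|u|\le2\pi/L}|H(u)|^\alpha du.$$

We have $|H(u)|\le2^{-k}$ for $2\pi/L\le|u|\le\pi$. Also $|H(u)|\ge1/2$ for $|u|\le1/(2N)$, so $I\ge c/N$.

Let $\lambda_j=2\pi j/N$ for $-N/2<j\le N/2$, and write $\hat f_j=\sum_{t=0}^{N-1}f_te^{-it\lambda_j}$. For $z\in\mathbb C^N$ put

$$d_j=d_j(z)=\sum_tw_t\,(z_{t+2}-z_{t+1})\,e^{-it\lambda_j}.$$

The differences remove the constant error. With $\langle x,y\rangle=\operatorname{Re}\bar xy$ and $\|(x_j)\|_*=\max_{0\le t<N}|\sum_jx_je^{it\lambda_j}|$, we have

$$\Big|\sum_j\langle x_j,\hat f_j\rangle\Big|\le\|(x_j)\|_*\,\|f\|_1.\tag{8}$$

In place of a fractional power we use two functions on $\mathbb C$:

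$$\psi(x)=1-e^{-|x|^2},\qquad\rho(x)=\sqrt{1+|x|^2}.$$

Their gradients, viewed as complex numbers, are odd, Lipschitz and bounded by $2\min(1,|x|)$. The Hessian of $\rho$ is at least $(1+|x|^2)^{-3/2}$ times the identity, and the Hessian of $\psi$ has norm at most $C(1+|x|^2)^{-3/2}$.

Put $\mathcal D(x,y)=\langle\nabla\rho(x)-\nabla\rho(y),x-y\rangle\ge0$. Integration along the segment from $y$ to $x$ gives

$$\mathcal D(x,y)\ge c|x-y|^2\quad\text{if }|x|,|y|\le1,\tag{9}$$

$$|\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle|\le C\,\mathcal D(x,y)\quad\text{for all }x,y.\tag{10}$$

For $N^{1-\alpha/2}\le K\le N$, define

$$h=K^{-1/(2\gamma+1)},\quad\mathcal W=\{j:|\lambda_j-\lambda|\le h\},\quad r=(NI/K)^{1/\alpha},\quad r_*=(\ell^2I)^{1/\alpha}.$$

The smoothed periodogram is

$$T(z)=\frac N{K|\mathcal W|}\sum_{j\in\mathcal W}\psi(d_j/r).$$

Finally let $\Theta(x)=1-\mathbb E\exp(-x|2G_1|^\alpha)$ and

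$$\Theta_K(\theta)=\frac NK\,\Theta\Big(\frac KN|e^{i\lambda}-1|^\alpha\theta\Big).$$

The function $\Theta$ has bounded first and second derivatives on $[0,\infty)$, and $\Theta_K'\ge c$ on $[0,M]$.

We need the restricted isometry theorem of Rudelson and Vershynin [15], in the form of [16, Theorem 12.31]. Let $j_1,\dots,j_n$ be independent uniform indices, with $n\ge Cs\log^4N$. Then, with probability at least $1-N^{-\log^3N}$, every $f$ with at most $s$ nonzero entries satisfies

$$\sum_{i\le n}|\hat f_{j_i}|^2\le\frac{2n}N\sum_j|\hat f_j|^2.\tag{11}$$

**Lemma 5.** For $\phi\in\Phi$, with probability at least $1-CN^{-2}$, the pair $(z,\theta)=(\mathbf Z,\phi(\lambda))$ has the following properties.

(A) $|T(z)-\Theta_K(\theta)|\le C\ell^2K^{-\nu}$.

(B) $\|(1_{\mathcal W}(j)\,\nabla F(d_j/r))\|_*\le C\ell^2\sqrt{Kh}$ for $F=\psi$ and $F=\rho$.

(C) $\|(\nabla\rho(d_j/r_*))\|_*\le C\ell^2\sqrt N$.

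(D) Every $f$ with at most $4N/\ell^7$ nonzero entries satisfies
$$\sum_{j:\,|d_j|>r_*}|\hat f_j|^2\le\frac14\sum_j|\hat f_j|^2.$$

**Proof.** *i) Reduction to independent variables.* We have

$$d_j=\int H(u-\lambda_j)\,e^{iu}(e^{iu}-1)\,d\xi(u).$$

Let $\tilde d_j$ be the same integral over $|u-\lambda_j|\le2\pi/L$, modulo $2\pi$. The difference $d_j-\tilde d_j$ is stable with scale at most $C2^{-k}$. For large $C_0$, all these differences are at most $N^{-2-1/\alpha}$, with probability at least $1-N^{-2}$. Since $r,r_*\ge cN^{-1/\alpha}$, it suffices to treat the $\tilde d_j$, with the threshold $r_*/2$ in (D).

Each interval of integration meets at most $C\ell$ others. The indices can thus be divided into at most $C\ell$ classes, within each of which the $\tilde d_j$ are independent.

Let $\phi_*(u)=|e^{iu}-1|^\alpha\phi(u)$, extended periodically. The variable $\tilde d_j/r$ has characteristic function $\exp(-x_j|\cdot|^\alpha)$, where

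$$x_j=\frac K{NI}\int_{|u|\le2\pi/L}|H(u)|^\alpha\phi_*(\lambda_j+u)\,du\le\frac{CK}N.$$

Since $e^{-|x|^2}=\mathbb E\,e^{i\langle2G_1,x\rangle}$, we have $\mathbb E\,\psi(\tilde d_j/r)=\Theta(x_j)$. In particular,

$$\mathbb E\min(1,|\tilde d_j/r|^2)\le CK/N.\tag{12}$$

The same computation with $r_*$ gives $\mathbb P(|\tilde d_j|>r_*/2)\le p:=C\ell^{-2}$.

*ii) Properties (A), (B) and (C).* Consider a sum of uniformly bounded centered functions of the $\tilde d_j$, whose variances add up to at most $v$, with $v\ge1$. Bernstein's inequality in each class bounds this sum by $C\ell^2\sqrt v$, with probability at least $1-N^{-4}$.

The sums in (B) and (C) are centered by symmetry. By (12) we may take $v=CKh$ in (B), and trivially $v=CN$ in (C). A union bound over $t$ proves both. In the same way, the centered part of $T$ is at most $C\ell^2(Kh)^{-1/2}=C\ell^2K^{-\nu}$.

For the bias, note that $Nx_j/K=\phi_*(\lambda_j)+O(L^{-\min(\gamma,1)})$ when $j\in\mathcal W$. The function $u\mapsto(N/K)\,\Theta(K\phi_*(u)/N)$ is uniformly γ-Hölder near $\lambda$. The mean of the $\lambda_j$ over $\mathcal W$ is $\lambda+O(1/N)$. The bias is therefore $O(h^\gamma+L^{-\min(\gamma,1)})=O(K^{-\nu})$, which proves (A).

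*iii) Property (D).* A Poisson number of uniform draws, with mean $2pN$, hits each index independently with probability $1-e^{-2p}\ge p$. Hence, in one class, the set $\{j:|\tilde d_j|>r_*/2\}$ can be coupled to lie among $n=\lceil4pN\rceil$ uniform draws, except with probability $e^{-cpN}$.

By (11), this set carries at most a fraction $C\ell^{-2}$ of $\sum_j|\hat f_j|^2$, for every $f$ as in (D). Summing over the classes gives a fraction $C/\ell\le1/4$. ∎

Properties (B) and (C) play the role of the dual certificates of sparse recovery, as in [9].

**Theorem 3.** If $\tau\Omega\le\pi$ and $0\le m\le N/\log^7N$, then

$$\mathcal R(N,m)\le C(\log N)^{4+2/\alpha}\,K(N,m)^{-\nu}.$$

For $\tau\Omega=\pi$, this matches Theorem 2(i) up to a power of $\log N$.

**Proof.** Put $m_*=\max(m,\sqrt N)$ and $K=K(N,m)=N^{1+\alpha/2}m_*^{-\alpha}$. Let $\mathcal G$ be the set of $(z,\theta)\in\mathbb C^N\times[0,M]$ that satisfy (A)–(D).

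Take $(z,\theta),(z',\theta')\in\mathcal G$ with $z-z'$ constant outside at most $2m$ indices, and write $d'_j=d_j(z')$. Then $d_j-d'_j=\hat f_j$, where $f$ has at most $4m_*$ nonzero entries.

By (D), the indices with $|d_j|\le r_*$ and $|d'_j|\le r_*$ carry at least half of $\sum_j|\hat f_j|^2=N\|f\|_2^2$. Using the Cauchy–Schwarz inequality, then (9), then (8) and (C), we get

$$\frac{cN\|f\|_1^2}{4m_*r_*^2}\le\frac{cN\|f\|_2^2}{r_*^2}\le\sum_j\mathcal D\Big(\frac{d_j}{r_*},\frac{d'_j}{r_*}\Big)\le C\ell^2\sqrt N\,\frac{\|f\|_1}{r_*}.$$

Since $r_*/r=\ell^{2/\alpha}\sqrt N/m_*$, this gives

$$\|f\|_1\le C\ell^{2+2/\alpha}\,r.$$

Now sum (10) over $\mathcal W$, and apply (8) and (B):

$$\Big|\sum_{j\in\mathcal W}\big(\psi(d_j/r)-\psi(d'_j/r)\big)\Big|\le C\ell^2\sqrt{Kh}\;\frac{\|f\|_1}r.$$

Hence $|T(z)-T(z')|\le C\ell^{4+2/\alpha}K^{-\nu}$. By (A) and $\Theta_K'\ge c$, a bound of the same order holds for $|\theta-\theta'|$. Lemmas 1(i) and 5 complete the proof. ∎

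The last theorem shows that the threshold $\varepsilon_1$ in Theorem 2(ii) cannot be lowered. It is an analytic counterpart of the Reed–Solomon argument of [7].

**Theorem 4.** If $\tau\Omega<\pi$ and $\varepsilon<\varepsilon_1$ is fixed, then $\mathcal R(N,\lfloor\varepsilon N\rfloor)\le CN^{-\nu}\log^2N$.

**Proof.** The series (3) extends $Z$ to an entire function. The conditional mean of $|Z(w)|^2$ is at most $Ce^{2\Omega|\operatorname{Im}w|}\sum_k\Gamma_k^{-2/\alpha}$. So, with probability tending to 1 uniformly in $\phi$, the integral of $|Z(w)|^2e^{-2\Omega|\operatorname{Im}w|}$ over $|w|\le3N$ is at most $N^3$. The mean value inequality on unit discs then gives

$$|Z(w)|\le N^2e^{\Omega|\operatorname{Im}w|},\qquad|w|<2N.\tag{13}$$

Choose $0<\delta<1/2$ such that $(1-2\varepsilon)(1-\delta)/(1+2\delta)\ge\Omega/\pi+\delta$, and put $N_1=\lfloor\delta^4N\rfloor$. Let $\mathcal G$ consist of the pairs $(z,\theta)\in\mathbb C^N\times[0,M]$ with two properties:

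- $z$ is the sample of a holomorphic function satisfying (13);
- every block of $N_1$ consecutive entries of $z$ satisfies (A), with $N$ and $K$ both replaced by $N_1$.

By Lemma 5 and stationarity, $(\mathbf Z,\phi(\lambda))\in\mathcal G$ with probability tending to 1.

Take two pairs in $\mathcal G$ such that $z-z'$ is constant on a set $E$ of at least $(1-2\varepsilon)N$ indices. Let $f$ be the difference of the two holomorphic functions, minus this constant. Then $f$ vanishes on $E$ and $|f(w)|\le4N^2e^{\Omega|\operatorname{Im}w|}$. For $x\in[1,N]$, Jensen's formula on the circle of radius $\delta N$ about $x$ gives

$$\log|f(x)|\le\log(4N^2)+\frac{2\Omega\delta N}\pi-\Pi(x),\qquad\Pi(x)=\sum_{n\in E}\min\Big\{\log^+\frac{\delta N}{|x-n|},\ \log\frac1\delta\Big\}.$$

The function $\Pi$ has integral $2(1-\delta)\delta N|E|$ and is supported in an interval of length at most $(1+2\delta)N$. Its maximum, which is attained in $[1,N]$, is therefore at least $2\delta N(\Omega/\pi+\delta)$. Also $\Pi$ is $\delta^{-2}$-Lipschitz. Hence $|f|\le4N^2e^{-\delta^2N}$ on a subinterval of $[1,N]$ of length $\delta^4N$.

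On a block inside this interval, the values of $T$ for $z$ and $z'$ differ by an exponentially small amount. By (A), $|\theta-\theta'|\le C\ell^2N^{-\nu}$, and Lemma 1(i) applies. ∎

## VI. NUMERICAL EXAMPLE

We evaluate the formulas for $\alpha=1.7$ and $\Omega=2.5$, the values used in [1], and for $\gamma=2$. No simulation is involved, and logarithmic factors are omitted.

For $\tau=\pi/5$ we have $\varepsilon_1=1/4$. The breakdown point is $3/8$ for $0<|\lambda|\le5/6$ and $1/3$ for $5/6<|\lambda|<2.5$. The minimax error is at most $N^{-0.4}$ when $\varepsilon<1/4$ and at least $N^{-0.06}$ when $\varepsilon>1/4$.

At the Nyquist step $\tau=2\pi/5$ we have $\varepsilon_1=0$, and the breakdown point is $1/4$. The minimax error is $N^{-0.4}$ for $m\le\sqrt N$ and $N^{-0.23}$ for $m=N^{3/4}$.

## VII. CONCLUSION

For band-limited stable signals, the constant error of [1] can be combined with arbitrary errors on any fixed fraction of the samples below $\varepsilon_2$, and consistent estimation remains possible. From $\varepsilon_2$ on it is impossible, because the errors bring back the aliasing that the choice of $\tau$ had removed. The rate $N^{-\nu}$ is lost earlier, at $\varepsilon_1$. At the Nyquist step, with $\sqrt N\le m\le N/\log^7N$ errors, the effective sample size is $N^{1+\alpha/2}m^{-\alpha}$ up to logarithmic factors.

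Two questions remain open. For fixed $\varepsilon_1<\varepsilon<\varepsilon_2$ we have proved consistency and a lower bound on the rate, but no matching upper bound. Also, our estimators search over all admissible signals, and we do not know whether an efficient algorithm reaches $\varepsilon_2$.
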